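\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\conv}{conv}

\title{On the Spectral Region of Products of Interrupted Cycle Matrices\\ and of Time-Inhomogeneous Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
An $n$-cycle stochastic matrix with a deleted edge has only real eigenvalues. We determine, for every $n\ge3$, the spectral region of all finite products of such matrices. It is the Karpelevich region $\Theta_{n-1}$, enlarged only in the sector $|\Arg\lambda|<2\pi/(n-1)$, where the new boundary consists of an arc of $(\lambda-\beta)^n=(1-\beta)^n\lambda$ and its mirror image. Products of arbitrary stochastic matrices that each differ from the identity in one row have the same region. It follows that this region is the closure of the set of Floquet multipliers of $n$-state continuous-time Markov chains with periodic rates. Every nonzero interior point is a multiplier of a chain on the directed cycle.
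\end{abstract}

{\textbf{Keywords:}} Stochastic matrices, cycle stochastic matrices, eigenvalue region, embedding problem, Floquet multipliers.

{\textbf{AMS subject classifications:}} 15A18, 15B51, 60J27

\section{Introduction}

A nonreal eigenvalue of a stochastic matrix describes a damped oscillation of the associated Markov chain. The set $\Theta_n$ of all eigenvalues of stochastic matrices of order $n$ was found by Karpelevich~\cite{Kar}. Restricting the transitions gives smaller regions. For a directed cycle with self-loops, the region was conjectured in order four by Ran and Teng~\cite{RT}, established in that order by Vagenende, Verbeken, Algaba and Guerry~\cite{VVAG}, and determined in all orders by Verbeken and Ginis~\cite{VGcycle}.

The oscillations of a cycle matrix depend on every edge being present. If one loop has weight $1$, the cycle is interrupted, the matrix becomes triangular after renumbering, and its spectrum lies in $[0,1]$. A chain can nevertheless go around the cycle if the interruption changes place from step to step. This suggests the following question. \emph{Which eigenvalues can a cycle produce when its loop weights vary in time and its edges are never all open at once?}

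We answer this question for all $n\ge3$. The interruption costs exactly one state: the region is $\Theta_{n-1}$, except in the sector $|\Arg\lambda|<2\pi/(n-1)$, where it is bounded by an explicit new arc and its mirror image. For $n=4$, this arc comes from a part of the Ran--Teng quartic that plays no role for a single matrix.

The cycle turns out to be extremal in a much larger class. No other transition graph gives more eigenvalues, provided that the rows are updated one at a time. Every continuous-time chain is a limit of such updates. We therefore also obtain, up to boundary points, the analogue of Karpelevich's theorem for continuous-time Markov chains with time-dependent rates. To our knowledge, this region had not been determined for any $n\ge4$.

The proof has three parts. We first encode an eigenvector of a product as a polygonal spiral. We then show that, for $n\ge4$ and outside $\Theta_{n-1}$, it suffices to consider spirals that close up after one turn, to which Jensen's inequality applies. Finally, we realize $\Theta_{n-1}$ on the cycle with the help of one spare state.

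\section{Background and context}

We use the standard facts that $\Theta_N$ is compact, increases with $N$, and for $N\ge2$ is star-shaped about $0$ and contains $\Theta_2=[-1,1]$. Dmitriev and Dynkin~\cite{DD} proved that
\begin{equation}\label{eq:DD}
\Theta_N\cap\{\rho e^{i\theta}:\rho\ge0,\ 0\le\theta\le2\pi/N\}=\conv\{0,1,e^{2\pi i/N}\}\qquad(N\ge3).
\end{equation}
Explicit forms of the whole boundary of $\Theta_N$ are given in~\cite{Ito,KLS}, and recent proofs in~\cite{VGpoly,VGtorus}. They make our answer explicit, but our proofs do not use them.

For continuous-time chains with \emph{constant} rates on $n\ge3$ states, Runnenburg~\cite{Run} showed that an eigenvalue $\rho e^{i\theta}$ of a transition matrix, with $|\theta|\le\pi$, satisfies $\rho\le\exp(-|\theta|\tan(\pi/n))$. Transition matrices of chains with time-dependent rates were studied by Goodman~\cite{Goo} and Johansen~\cite{Joh}, and for three states by Johansen and Ramsey~\cite{JR} and Frydman~\cite{Fry}. Goodman proved that the determinant of such a matrix is at most the product of its diagonal entries. For $n=3$, our upper bound is a short consequence of that inequality. The main work concerns $n\ge4$.

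Several of our tools are borrowed. Invariant polygons, and the principle that an extremal polygon leaves no slack, are due to Dmitriev and Dynkin~\cite{DD}. The argument parametrization with Jensen's inequality is used as in~\cite{VVAG,VGcycle}. Deforming a polygon along a chain of perspectivities is an idea of Karpelevich, presented with reciprocal coordinates in~\cite{VGpoly}. Our chain is a different one, which runs around the entire polygon. The use of a spare state to implement permutations in continuous time appears in~\cite{WKO}.

\section{The interrupted cycle matrices and the spectral region}

Throughout, $n\ge3$ and states are numbered modulo $n$. For a set $\mathcal S$ of matrices, $\sigma(\mathcal S)$ is the union of their spectra. For $p,q\in\mathbb C$ we write $T(p,q)=\conv\{0,p,q\}$.

\begin{definition}
For $\alpha\in[0,1]^n$, the \emph{$n$-cycle matrix} $A(\alpha)$ acts by
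\[
(A(\alpha)v)_j=\alpha_jv_j+(1-\alpha_j)v_{j+1}.
\]
It is \emph{interrupted} if some $\alpha_j$ equals $1$. A \emph{row update} is a stochastic matrix that differs from $I$ in at most one row. We denote by $\mathcal C_n$ the set of finite products of interrupted $n$-cycle matrices, and by $\mathcal U_n$ the set of finite products of row updates of order $n$.
\end{definition}

Let $E_j(\beta)$ be the cycle matrix with $\alpha_j=\beta$ and all other parameters equal to $1$. If $\alpha_n=1$, then $A(\alpha)=E_{n-1}(\alpha_{n-1})\cdots E_1(\alpha_1)$, and similarly for any other position of the interruption. Hence $\mathcal C_n$ consists of the finite products of the matrices $E_j(\beta)$, and $\mathcal C_n\subseteq\mathcal U_n$. We write $\mathcal C_n^+$ for the set of such products in which every $\beta$ is positive.

\begin{definition}
For $0<\theta<2\pi/(n-1)$ put $u=(2\pi+\theta)/n$, so that $\theta<u<\pi$. Let $\rho_n(\theta)$ be the unique solution in $(0,1)$ of
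\begin{equation}\label{eq:rho}
\rho\sin(u-\theta)+\rho^{(n-1)/n}\sin\theta=\sin u .
\end{equation}
With $\theta$ ranging over this interval, define
\[
\Gamma_n=\{\rho_n(\theta)e^{i\theta}\},\qquad
\mathcal L_n=\{\rho e^{i\theta}:0<\rho\le\rho_n(\theta)\},\qquad
\mathcal R_n=\Theta_{n-1}\cup\mathcal L_n\cup\{\bar\lambda:\lambda\in\mathcal L_n\}.
\]
\end{definition}

The solution exists and is unique because the left side of \eqref{eq:rho} increases from $0$ to $\sin(u-\theta)+\sin\theta>\sin u$. The set $\mathcal R_n$ is star-shaped about $0$. It is also compact, since the two radii of the unit disc that bound the sector of $\mathcal L_n$ lie in $\Theta_{n-1}$.

For $\lambda=\rho e^{i\theta}$ in this sector, put $w=\rho^{1/n}e^{iu}$. Then $w^n=\lambda$ and
\[
\lambda\sin u=\rho\sin(u-\theta)+w\,\rho^{(n-1)/n}\sin\theta .
\]
Consequently,
\begin{equation}\label{eq:geom}
\lambda\in\mathcal L_n\iff\lambda\in T(1,w),\qquad\qquad \lambda\in\Gamma_n\iff\lambda\in(1,w).
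\end{equation}

\begin{theorem}[Main theorem]\label{thm:main}
For every $n\ge3$,
\[
\sigma(\mathcal C_n)=\sigma(\mathcal U_n)=\mathcal R_n .
\]
\end{theorem}

To state the continuous-time version, let $\mathcal E_n$ be the set of matrices $X(1)$, where $X'=XQ(t)$, $X(0)=I$, and $Q(t)$ is an integrable $n\times n$ matrix function with nonnegative off-diagonal entries and zero row sums. These are the matrices embeddable in a time-inhomogeneous chain. Their eigenvalues are the Floquet multipliers of $n$-state chains with periodic rates. For $\beta>0$, the matrix $E_j(\beta)$ arises by switching on only the transition $j\to j+1$, with integrated rate $-\log\beta$. Thus $\mathcal C_n^+\subseteq\mathcal E_n$.

\begin{theorem}[Main theorem, continuous time]\label{thm:cont}
For every $n\ge3$,
\[
\{t\lambda:\lambda\in\mathcal R_n\setminus\{0\},\ 0<t<1\}\cup\Gamma_n
\subseteq\sigma(\mathcal C_n^+)\subseteq\sigma(\mathcal E_n)\subseteq\mathcal R_n\setminus\{0\}.
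\]
In particular, the closure of $\sigma(\mathcal E_n)$ is $\mathcal R_n$.
\end{theorem}

We treat real and nonreal eigenvalues separately.

\begin{theorem}[Main theorem, real case]\label{thm:real}
The real points of $\sigma(\mathcal C_n)$, and those of $\sigma(\mathcal U_n)$, form the interval $[-1,1]$. Every nonzero point of $(-1,1]$ belongs to $\sigma(\mathcal C_n^+)$.
\end{theorem}

\begin{proof}
All these matrices are stochastic, and $E_1(\beta)$ has the eigenvalue $\beta$. To obtain negative eigenvalues, consider for $t,\varepsilon\in[0,1]$
\[
W(t,\varepsilon)=E_2(\varepsilon)E_1(\varepsilon)\,\bigl[E_3(\varepsilon)\cdots E_{n-1}(\varepsilon)\bigr]\,E_n(1-t),
\]
where the bracket is empty if $n=3$. We have $W(t,0)v=(v_2,s,\dots,s)$ with $s=tv_1+(1-t)v_n$. Hence $W(t,0)$ has characteristic polynomial $z^{n-2}(z-1)(z+t)$, which gives all of $[-1,0]$.

Let $0<t_0<1$. The function $t\mapsto\det(-t_0I-W(t,0))$ changes sign at $t_0$. For small $\varepsilon>0$, the function $t\mapsto\det(-t_0I-W(t,\varepsilon))$ therefore has a zero in $(0,1)$.
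\end{proof}

\begin{theorem}[Main theorem, nonreal case]\label{thm:nonreal}
Let $\lambda$ be nonreal.
\begin{enumerate}
\item If $\lambda\in\sigma(\mathcal U_n)$, then $\lambda\in\mathcal R_n$.
\item If $\lambda\in\mathcal R_n$, then $\lambda\in\sigma(\mathcal C_n)$, and $t\lambda\in\sigma(\mathcal C_n^+)$ for $0<t<1$.
\end{enumerate}
Moreover, the arc $\Gamma_n$ is disjoint from $\Theta_{n-1}$, and each of its points is an eigenvalue of
\[
S(\beta)=E_n(\beta)\cdots E_2(\beta)E_1(\beta)\qquad\text{for some }\beta\in(0,1).
\]
\end{theorem}

\begin{remark}[The $4$-cycle]
By \eqref{eq:geom}, a point of $\Gamma_4$ is $\lambda=w^4=\beta+(1-\beta)w$ with $0<\beta<1$. Hence $\zeta=1/w=a+ib$ satisfies $\zeta^3+t(\zeta^2+\zeta+1)=0$ with $t=1/\beta>1$. Eliminating the real number $t$ gives
\[
(b^2+a^2+a)^2+2a^2-b^2=0 .
\]
This is the quartic of~\cite{RT,VVAG}. Its part with $0<t\le1$ is the left boundary of the region of a single $4$-cycle matrix. Its continuation $t>1$, mapped by $\zeta\mapsto\zeta^{-4}$, supplies the new boundary for products.

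On the imaginary axis, the largest multiplier of a four-state chain with periodic rates has modulus $\rho_4(\pi/2)\approx0.610$. The corresponding values are $e^{-\pi/2}\approx0.208$ for constant rates, $1/\sqrt3\approx0.577$ for $\Theta_3$, and $1$ for $\Theta_4$.
\end{remark}

\begin{remark}[Road map]
The proof of Theorem~\ref{thm:nonreal} is arranged as follows.
\begin{enumerate}
\item Section~\ref{sec:spiral} attaches a spiral to each eigenvalue outside $\Theta_{n-1}$, up to conjugation.
\item Section~\ref{sec:criterion} computes the largest modulus allowed by the arguments of a spiral.
\item Section~\ref{sec:necessary} proves part 1. The key steps are Lemmas~\ref{lem:delete} and~\ref{lem:deform}.
\item Section~\ref{sec:boundary} proves the assertions about $\Gamma_n$.
\item Section~\ref{sec:converse} proves part 2.
\end{enumerate}
\end{remark}

\section{Reformulation of the eigenvalue equation}\label{sec:spiral}

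For a finite list $z$ of complex numbers, let $P(z)$ be the convex hull of its entries and $0$. The following lemma is classical~\cite{DD}.

\begin{lemma}\label{lem:polygon}
Let $\lambda$ be nonreal. Then $\lambda\in\Theta_N$ if and only if $\lambda P(z)\subseteq P(z)$ for some nonzero $z\in\mathbb C^N$. Every such $P(z)$ contains $0$ in its interior.
\end{lemma}

\begin{proof}
An eigenvector $z$ of a stochastic matrix gives the inclusion. Conversely, assume the inclusion and put $\theta=\Arg\lambda$. If $0$ were not interior, a supporting line at $0$ and the orbit of a nonzero point would give a $\phi$ with $f_j=\cos(\phi+j\theta)\ge0$ for all $j\ge0$. Then $f_j^2\le f_j$, although the Ces\`aro means of these sequences tend to $1/2$ and $0$, respectively. So $0$ is interior, and the vertices are among the entries of $z$. Writing $\lambda$ times each vertex as a convex combination of the vertices gives a stochastic matrix of order at most $N$ with eigenvalue $\lambda$.
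\end{proof}

In particular, let $\lambda\notin\Theta_{n-1}$ be nonreal, and let $\lambda P(z)\subseteq P(z)$ with $0\ne z\in\mathbb C^n$. Then the entries of $z$ are $n$ distinct vertices of $P(z)$, and $0$ is interior. We call a list with these two properties \emph{nondegenerate}.

\begin{definition}
Let $\lambda\notin\Theta_{n-1}$ be nonreal and let $J\ge1$. A \emph{spiral with $J$ turns} for $\lambda$ is a nonzero sequence $(y_k)_{k\in\mathbb Z}$ such that, for all $k$,
\begin{enumerate}
\item[(S1)] $y_{k+n}\in T(y_k,y_{k+1})$;
\item[(S2)] $y_{k+nJ}=\lambda y_k$;
\item[(S3)] the window $(y_{k+1},\dots,y_{k+n})$ lists the vertices of $P_k=P(y_{k+1},\dots,y_{k+n})$ counterclockwise.
\end{enumerate}
The spiral is \emph{tight} if $y_{k+n}\in[y_k,y_{k+1}]$ for all $k$.
\end{definition}

Conditions (S1) and (S2) give $P_{k+1}\subseteq P_k$ and $P_{k+nJ}=\lambda P_k$. They therefore force every window to be nondegenerate. By (S1), the counterclockwise order then passes from one window to the next. In view of (S2), it suffices to check (S3) for one window.

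\begin{proposition}[Reduction to spirals]\label{prop:spiral}
If $\lambda\in\sigma(\mathcal U_n)\setminus\Theta_{n-1}$, then $\lambda$ or $\bar\lambda$ has a spiral.
\end{proposition}

\begin{proof}
The number $\lambda$ is nonreal, since $[-1,1]\subseteq\Theta_{n-1}$.

\medskip
\noindent\emph{Step 1: a shrinking polygon.}
Let $U_m\cdots U_1v=\lambda v$ with row updates $U_t$ and $v\ne0$. Put $v(t)=U_t\cdots U_1v$ for $t=0,\dots,m$. Interpolate linearly, and extend to $t\in\mathbb R$ by $v(t+m)=\lambda v(t)$. Between consecutive integers at most one coordinate moves, and it moves towards a convex combination of the others. Hence $P(v(t))$ decreases with $t$. So each $P(v(t))$ is invariant under $\lambda$, and each $v(t)$ is nondegenerate.

By continuity, the cyclic order of the coordinates never changes. After renumbering them, we can choose continuous arguments
\[
\phi_1(t)<\dots<\phi_n(t)<\phi_{n+1}(t):=\phi_1(t)+2\pi .
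\]
The gaps are $m$-periodic, so $\phi_j(t+m)=\phi_j(t)+\vartheta$ with $\vartheta$ independent of $j$ and $t$. Since $\lambda$ is nonreal, $\vartheta\neq0$. Conjugating and renumbering if necessary, we assume $\vartheta>0$.

\medskip
\noindent\emph{Step 2: remove backward motion.}
For $t\in\mathbb Z$ put $\psi_j(t)=\min\{\phi_j(s):s\in\mathbb Z,\ s\ge t\}$. Then
\[
\psi_j(t)<\psi_{j+1}(t),\qquad \psi_j(t)=\min\{\phi_j(t),\psi_j(t+1)\},\qquad \psi_j(t+m)=\psi_j(t)+\vartheta .
\]
Let $z_j(t)$ be the boundary point of $P(v(t))$ with argument $\psi_j(t)$. Thus $z(t+m)=\lambda z(t)$.

If $\psi_j(t+1)=\psi_j(t)$, then $z_j(t+1)\in[0,z_j(t)]$. Otherwise $\phi_j(t)=\psi_j(t)<\psi_j(t+1)\le\phi_j(t+1)$, so $j$ is the one coordinate that moves in this step. In that case $\psi_{j+1}$ does not change, and
\[
\phi_j(t)=\psi_j(t)<\psi_j(t+1)<\psi_{j+1}(t)\le\phi_{j+1}(t).
\]
So $z_j(t)$ and $z_{j+1}(t)$ lie on one side of $P(v(t))$, and the point $z_j(t+1)\in P(v(t))$ lies in the sector between them. Hence $z_j(t+1)\in T(z_j(t),z_{j+1}(t))$.

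\medskip
\noindent\emph{Step 3: arrange the moves in turns.}
We can now pass from $z(t)$ to $z(t+1)$ by $n$ moves, each replacing one coordinate $z_j$ by a point of $T(z_j,z_{j+1})$. The nonradial move, if there is one, is made first. Expand each move into a turn that visits $j=1,\dots,n$ in order and leaves the other coordinates unchanged. Listing the successive values gives a sequence with (S1) and (S2). The window $z(0)$ satisfies (S3).
\end{proof}

\section{Alternative eigenvalue criterion}\label{sec:criterion}

We now keep the arguments of a spiral and optimize its moduli.

\begin{definition}
Let $J\ge1$ and $\vartheta>0$. A \emph{$(J,\vartheta)$-schedule} is a real sequence $(x_k)_{k\in\mathbb Z}$ with
\[
x_k\le x_{k+n}-2\pi\le x_{k+1}<x_k+\pi,\qquad x_{k+nJ}=x_k+2\pi J+\vartheta .
\]
It is \emph{strict} if $x_{k+n}-2\pi<x_{k+1}$ for all $k$.
\end{definition}

A schedule describes $n$ directions with gaps less than $\pi$. They advance one at a time, in cyclic order and without overtaking, until each has advanced by $\vartheta$. Idle moves are allowed. Hence moves made in any other order can be padded to a schedule, and $J$ can be increased by adding idle turns.

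For a strict schedule we have $e^{ix_{k+n}}=p_ke^{ix_k}+q_ke^{ix_{k+1}}$, where
\begin{equation}\label{eq:pq}
p_k=\frac{\sin(x_{k+1}-x_{k+n})}{\sin(x_{k+1}-x_k)}>0,\qquad
q_k=\frac{\sin(x_{k+n}-x_k)}{\sin(x_{k+1}-x_k)}\ge0 .
\end{equation}
Let $B(x)$ be the matrix that sends $(g_1,\dots,g_n)$ to $(g_{nJ+1},\dots,g_{nJ+n})$ under the recurrence
\begin{equation}\label{eq:rec}
g_{k+n}=p_kg_k+q_kg_{k+1}.
\end{equation}
It is a product of $nJ$ nonnegative matrices with positive diagonals. Since $\vartheta>0$, every residue class modulo $n$ contains a $k$ with $q_k>0$. So all entries $B(x)_{j,j+1}$ are positive, and $B(x)$ is irreducible. Let $r(x)$ be the reciprocal of its Perron root. Idle turns do not change $r(x)$.

\begin{proposition}[Criterion in terms of $r$]\label{prop:perron}
Let $x$ be a strict $(J,\vartheta)$-schedule.
\begin{enumerate}
\item There are nonzero points $y_k$ with arguments $x_k$, and numbers $\beta_k\in(0,1]$, such that
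\[
y_{k+n}=\beta_ky_k+(1-\beta_k)y_{k+1},\qquad y_{k+nJ}=r(x)e^{i\vartheta}y_k .
\]
In particular, $r(x)e^{i\vartheta}$ is an eigenvalue of $E_{nJ}(\beta_{nJ})\cdots E_1(\beta_1)\in\mathcal C_n^+$.
\item Let $C\ge1$, $\rho>0$ and $h_1,\dots,h_{nJ+n}>0$ satisfy
\[
p_kh_k+q_kh_{k+1}\le Ch_{k+n}\quad(1\le k\le nJ),\qquad h_{j+nJ}\le h_j/\rho\quad(1\le j\le n).
\]
Then $r(x)\ge\rho\,C^{-nJ}$. If $C=1$ and one inequality in the first group is strict, then $r(x)>\rho$.
\end{enumerate}
\end{proposition}

\begin{proof}
For part 1, start \eqref{eq:rec} from a positive Perron vector. The coefficients have period $nJ$, so we obtain a positive solution on $\mathbb Z$ with $g_{k+nJ}=g_k/r(x)$. Take $y_k=e^{ix_k}/g_k$ and $\beta_k=p_kg_k/g_{k+n}$. The eigenvector is $(y_1,\dots,y_n)$.

For part 2, start \eqref{eq:rec} from $h=(h_1,\dots,h_n)$. Induction gives $g_{k+n}\le C^kh_{k+n}$, so $B(x)h\le C^{nJ}\rho^{-1}h$. If $C=1$, a strict inequality $g_k<h_k$ passes from $k$ to $k+n$, because $p_k>0$. Pairing with a positive left Perron vector proves both claims.
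\end{proof}

Given a spiral for $\lambda$, choose arguments $x_k$ of $y_k$ with $0<x_{k+1}-x_k<\pi$. By (S1)--(S3) and nondegeneracy, they form a strict $(J,\vartheta)$-schedule with $\vartheta\equiv\Arg\lambda\pmod{2\pi}$. With $h_k=1/|y_k|$, condition (S1) reads
\begin{equation}\label{eq:slack}
p_kh_k+q_kh_{k+1}\le h_{k+n},
\end{equation}
and equality holds exactly when $y_{k+n}\in[y_k,y_{k+1}]$.

\section{Necessary eigenvalue conditions}\label{sec:necessary}

\begin{lemma}[Extremal spirals]\label{lem:extremal}
Suppose that $\lambda$ has a spiral with $J$ turns. Then there is a $t\ge1$ such that $t\lambda$ has a spiral with $J$ turns, and all its spirals with $J$ turns are tight.
\end{lemma}

\begin{proof}
For $t\ge1$ we have $t\lambda\notin\Theta_{n-1}$. Consider the set of $t\ge1$ for which $t\lambda$ has a spiral with $J$ turns. It is bounded, since then $t\lambda\in\Theta_n$.

It is also closed. Spirals normalized by $\max_{1\le k\le n}|y_k|=1$ have a pointwise convergent subsequence. The limit is nonzero and satisfies (S1) and (S2). Its windows are therefore nondegenerate, so (S3) passes to the limit as well.

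Take the largest $t$. If a spiral for $t\lambda$ were not tight, then \eqref{eq:slack} and Proposition~\ref{prop:perron}(2) would give $r(x)>t|\lambda|$. Proposition~\ref{prop:perron}(1) would then give a spiral with $J$ turns for a larger multiple of $\lambda$.
\end{proof}

Let $\operatorname{Im}\lambda>0$ and $M=\Arg(\lambda-1)$. On the ray from $1$ through $\lambda$, the point with argument $s\in[0,M)$ has modulus $e^{F(s)}$, where
\begin{equation}\label{eq:F}
F(s)=\log\frac{\sin M}{\sin(M-s)},\qquad F''(s)=\frac1{\sin^2(M-s)}>0 .
\end{equation}

\begin{lemma}[One turn]\label{lem:one}
If $\lambda$ has a tight spiral with one turn, then $\lambda\in\mathcal L_n$.
\end{lemma}

\begin{proof}
The gaps $u_k=x_{k+1}-x_k$ of the schedule satisfy $u_k>\vartheta$ and $u_1+\dots+u_n=2\pi+\vartheta$. Hence $\vartheta<2\pi/(n-1)$, and $\vartheta=\theta:=\Arg\lambda$.

The ratios $w_k=y_{k+1}/y_k$ have arguments $u_k$, and $w_1\cdots w_n=\lambda$. Tightness gives $\lambda\in[1,w_k]$, so each $w_k$ lies on the ray from $1$ through $\lambda$. By Jensen's inequality,
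\[
\log|\lambda|=\sum_{k=1}^nF(u_k)\ge nF(u),\qquad u=\frac{2\pi+\theta}{n}.
\]
So the point $w'=e^{F(u)+iu}$ of that ray lies on $[0,w]$, where $w=|\lambda|^{1/n}e^{iu}$. Since $\theta<u$, we get $\lambda\in[1,w']\subseteq T(1,w)$. Now apply \eqref{eq:geom}.
\end{proof}

The next two lemmas concern three consecutive blocks of a spiral,
\[
a_k=y_{k-n},\qquad b_k=y_k,\qquad c_k=y_{k+n}\qquad(1\le k\le n).
\]
The instances of (S1) that involve the middle block are
\begin{equation}\label{eq:blocks}
\begin{aligned}
b_k&\in T(a_k,a_{k+1})\quad(k<n), &\qquad b_n&\in T(a_n,b_1),\\
c_k&\in T(b_k,b_{k+1})\quad(k<n), & c_n&\in T(b_n,c_1).
\end{aligned}
\end{equation}
If $J\ge2$, neither $a$ nor $c$ is a copy of $b$ under (S2). We may then alter or delete $b$, together with all its copies, while keeping $a$ and $c$.

\begin{lemma}[Deleting a turn]\label{lem:delete}
Suppose that a spiral for $\lambda$ has $J\ge2$ turns and that $y_{k+n}=y_k$ for some $k$. Then $\lambda$ has a spiral with $J-1$ turns.
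\end{lemma}

\begin{proof}
Shift the indices so that $b_n=a_n$. Then $c_n\in T(a_n,c_1)$. We claim that
\begin{equation}\label{eq:claim}
c_k\in T(a_k,a_{k+1})\qquad(1\le k\le n-1).
\end{equation}
Given this, deleting the block $b$ and its copies yields the required spiral.

Measure arguments so that $\arg a_1<\dots<\arg a_n=\arg b_n$. For $k<n$, \eqref{eq:blocks} and nondegeneracy give
\[
\arg a_k\le\arg b_k<\arg a_{k+1},\qquad \arg b_k\le\arg c_k<\arg b_{k+1}.
\]
As $c_k\in P(a)$, claim \eqref{eq:claim} holds for $k=n-1$. Suppose that it fails somewhere, and let $k\le n-2$ be the largest index at which it fails. Then $\arg a_{k+1}<\arg c_k<\arg a_{k+2}$. Let $f$ be the point of $[a_{k+1},a_{k+2}]$ with the same argument as $c_k$, and put
\[
P'=P(c_1,\dots,c_{k-1},f,a_{k+2},\dots,a_n)\subseteq P(a).
\]
This list has $n-1$ entries.

We check that $P(c)\subseteq P'$. First, $c_k\in[0,f]$. Next, $c_{k+1}\in T(a_{k+1},a_{k+2})$ has a larger argument than $f$, so $c_{k+1}\in T(f,a_{k+2})$. For $k+2\le l<n$ we have $c_l\in T(a_l,a_{l+1})$. Finally, $c_n\in T(a_n,c_1)$. Since $J\ge2$, it follows that
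\[
\lambda P'\subseteq\lambda P(a)\subseteq P(c)\subseteq P'.
\]
Lemma~\ref{lem:polygon} gives $\lambda\in\Theta_{n-1}$, a contradiction.
\end{proof}

\begin{lemma}[Loosening two turns]\label{lem:deform}
Let $n\ge4$. Suppose that a spiral for $\lambda$ has $J\ge2$ turns and that $y_{k+n}$ lies in the open segment $(y_k,y_{k+1})$ for every $k$. Then $\lambda$ has a spiral with $J$ turns that is not tight.
\end{lemma}

\begin{proof}
We perturb the block $b$. Put $O=P(a)$. For $k<n$, the point $b_k$ lies in the open side $(a_k,a_{k+1})$ of $O$. Hence $b_n\in(a_n,b_1)$ and $c_1,\dots,c_{n-1}$ are interior points of $O$.

\medskip
\noindent\emph{Step 1: a closed chain of perspectivities.}
For $k<n$, let $\ell_k$ be the line directed from $a_k$ to $a_{k+1}$. Let $\ell_n$ be the line directed from $b_n$ to $c_1$. We regard these as projective lines. Define
\[
\tau_k:\ell_k\to\ell_{k+1}\ \text{ by projection from }c_k\quad(k<n),\qquad
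\tau_n:\ell_n\to\ell_1\ \text{ by projection from }a_n .
\]
These maps send $b_1\mapsto b_2\mapsto\dots\mapsto b_n\mapsto b_1$.

Each centre lies strictly to the left of both of its lines. For the sides of $O$ this is clear. The line $\ell_n$ carries a side of $P_1=P(b_2,\dots,b_n,c_1)$, so the vertices $b_2$ and $b_{n-1}$ lie strictly to its left. Hence so does $c_{n-1}\in(b_{n-1},b_n)$. Since $c_1\in(b_1,b_2)$, the point $b_1$ lies strictly to the right of $\ell_n$. Since $b_n\in(a_n,b_1)$, the point $a_n$ lies strictly to its left. Thus every $\tau_k$ preserves orientation.

On $\ell_k\setminus\{b_k\}$ use the coordinate $\xi=-1/t$, where $t$ is the signed distance from $b_k$. In these coordinates each $\tau_k$ is an increasing affine map of $\mathbb R$. So is $\Phi=\tau_n\circ\dots\circ\tau_1$. Steps 2 and 3 will show that
\begin{equation}\label{eq:test}
\xi(\Phi(a_2))>\xi(a_2).
\end{equation}

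\medskip
\noindent\emph{Step 2: follow $a_2$ along the sides of $O$.}
Let $k<n$ and $s\in[a_k,b_k)$. Then $c_k\in(b_k,b_{k+1})$ is interior to the triangle with vertices $s,a_{k+1},b_{k+1}$. Therefore
\begin{equation}\label{eq:cross}
\text{the line through $s$ and $c_k$ crosses the open segment }(a_{k+1},b_{k+1}).
\end{equation}
Since $\tau_1(a_2)=a_2\in[a_2,b_2)$, induction gives $\tau_{n-2}\circ\dots\circ\tau_1(a_2)\in[a_{n-1},b_{n-1})$.

\medskip
\noindent\emph{Step 3: the last two projections.}
We claim that $\tau_n\tau_{n-1}(s)\ne a_2$ for every $s\in[a_{n-1},b_{n-1})$. Let $\ell$ be the line through $s$ and $c_{n-1}$. We must show that $\ell$, $\ell_n$ and the line $a_na_2$ are not concurrent.

By \eqref{eq:cross}, $\ell$ strictly separates $a_n$ from $b_n$ and $b_1$. Let $H$ be the open half-plane bounded by $\ell$ that contains $b_n$ and $b_1$. The line $\ell$ meets $\partial O$ in exactly two points. One is $s$, and the other lies on the arc from $a_n$ through $a_1$ to $b_1$. So the counterclockwise arc from $b_1$ to $s$, with $s$ excluded, lies in $H$. Because $n\ge4$, this arc contains both $a_2$ and $b_2$. Hence $H$ contains the triangle $\Delta=\conv\{b_1,a_2,b_2\}$ and the segment $[b_n,c_1]$. Moreover, $\ell$ meets the line $a_na_2$ in a point $d\in(a_n,a_2)\subseteq O$.

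The line $\ell_n$ crosses the chord $[a_n,b_1]$ at $b_n$, and then the chord $[b_1,b_2]$ at $c_1$. Thus
\[
\ell_n\cap O\subseteq\conv\{a_n,a_1,b_1\}\cup[b_n,c_1]\cup\Delta .
\]
The first set on the right misses $(a_n,a_2)$. The other two lie in $H$ and so miss $\ell$. Hence $d\notin\ell_n$, which proves the claim.

In the coordinate $\xi$, the segment $[a_{n-1},b_{n-1})$ is a half-line unbounded above. Its image under $\tau_n\tau_{n-1}$ is another such half-line, and it omits $\xi(a_2)$. So this image lies entirely above $\xi(a_2)$. Together with Step 2, this proves \eqref{eq:test}.

\medskip
\noindent\emph{Step 4: the perturbation.}
The function $\xi\circ\Phi-\xi$ is affine in $\xi$ and positive at one point. It is therefore positive on a half-line, and hence at points $b_1'$ arbitrarily close to $b_1$. For such points close enough to $b_1$, the numbers $\xi(b_1')$ and $\xi(\Phi(b_1'))$ are large and have the same sign. Hence $\Phi(b_1')\in(b_1',a_2)$.

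Put $b_{k+1}'=\tau_k(b_k')$ for $k<n$. If $b_1'$ is close enough to $b_1$, then
\[
b_k'\in(a_k,a_{k+1}),\qquad c_k\in(b_k',b_{k+1}')\quad(k<n),\qquad c_n\in(b_n',c_1).
\]
The point $b_n'$ lies on $(a_n,\Phi(b_1'))$. So it is strictly to the left of the line from $a_n$ to $b_1'$, as is the origin. Being close to $b_n\in(a_n,b_1)$, it is an interior point of $T(a_n,b_1')$. Thus all conditions \eqref{eq:blocks} hold for $b'$. Replacing $b$ and its copies by $b'$ and its copies gives a spiral that is not tight.
\end{proof}

\begin{proposition}\label{prop:upper}
For every $n\ge3$ we have $\sigma(\mathcal U_n)\subseteq\mathcal R_n$.
\end{proposition}

\begin{proof}
Let $n\ge4$ and suppose that the inclusion fails. By Proposition~\ref{prop:spiral}, some $\lambda\notin\mathcal R_n$ has a spiral. Choose $\lambda$ and the spiral so that the number $J$ of turns is minimal. Since $\mathcal R_n$ is star-shaped, Lemma~\ref{lem:extremal} allows us to assume that all spirals for $\lambda$ with $J$ turns are tight.

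Lemma~\ref{lem:one} gives $J\ge2$. We have $y_{k+n}\ne y_{k+1}$ by nondegeneracy, and $y_{k+n}\ne y_k$ by Lemma~\ref{lem:delete} and the minimality of $J$. Lemma~\ref{lem:deform} now produces a spiral that is not tight, a contradiction.

For $n=3$ we use Goodman's inequality. The determinant of a row update is the product of its diagonal entries. Each diagonal entry of a product of nonnegative matrices is at least the product of the corresponding entries of the factors. Hence $W_{11}W_{22}W_{33}\ge\det W$ for $W\in\mathcal U_3$. If $W$ has eigenvalues $1$ and $\rho e^{\pm i\theta}$ with $0<\theta<\pi$, the arithmetic--geometric mean inequality gives
\[
1+2\rho\cos\theta-3\rho^{2/3}\ge0 .
\]
The left side is strictly decreasing in $\rho\in[0,1]$. By Proposition~\ref{prop:arc} below, $\rho_3(\theta)e^{i\theta}$ is an eigenvalue of some $S(\beta)$. That matrix has trace $3\beta$ and determinant $\beta^3$, so the left side vanishes at $\rho_3(\theta)$. Hence $\rho\le\rho_3(\theta)$.
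\end{proof}

\section{Boundary of the spectral region}\label{sec:boundary}

\begin{proposition}[The new arc is realized]\label{prop:arc}
Every $\lambda\in\Gamma_n$ is an eigenvalue of $S(\beta)$ for some $\beta\in(0,1)$ with
\[
(\lambda-\beta)^n=(1-\beta)^n\lambda .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:geom}, $\lambda=w^n=\beta+(1-\beta)w$ with $0<\beta<1$, which gives the equation. Start from the vector $(w,w^2,\dots,w^n)$ and apply $E_1(\beta),\dots,E_n(\beta)$ in this order. For $j<n$, the $j$th factor replaces $w^j$ by $\beta w^j+(1-\beta)w^{j+1}=\lambda w^j$. When the last factor acts, the first coordinate is already $\lambda w=w^{n+1}$, so the same formula holds for $j=n$.
\end{proof}

\begin{proposition}[The new arc is on the boundary]\label{prop:outside}
The arc $\Gamma_n$ is disjoint from $\Theta_{n-1}$. Hence $\mathcal R_n$ coincides with $\mathcal L_n$ in the sector $0<\Arg\lambda<2\pi/(n-1)$.
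\end{proposition}

\begin{proof}
For $n=3$ this is clear, since $\Theta_2$ is real. Let $n\ge4$. By \eqref{eq:DD}, the outermost point $\lambda$ of $\Theta_{n-1}$ with argument $\theta$ lies on the chord from $1$ to $e^{2\pi i/(n-1)}$. For the function \eqref{eq:F} we then have $F(\theta)=\log|\lambda|$ and $F(2\pi/(n-1))=0$. Strict convexity gives
\[
\log|\lambda|=F(\theta)+(n-1)F\Big(\frac{2\pi}{n-1}\Big)>nF(u).
\]
As in Lemma~\ref{lem:one}, this places $\lambda$ in the interior of $T(1,w)$. So $|\lambda|<\rho_n(\theta)$ by \eqref{eq:geom}.
\end{proof}

\section{Every point of $\mathcal R_n$ is realized}\label{sec:converse}

We first show that a strict schedule realizes a whole radial segment. We then construct a schedule from any invariant polygon with at most $n-1$ vertices.

\begin{lemma}[Filling a ray]\label{lem:ray}
Let $\vartheta>0$ and $J>2n\vartheta/\pi$. Then strict $(J,\vartheta)$-schedules exist. If $x$ is one of them and $0<\rho\le r(x)$, then $\rho e^{i\vartheta}$ is an eigenvalue of $E_{nJ}(\beta_{nJ})\cdots E_1(\beta_1)$ for some $\beta_k\in(0,1]$.
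\end{lemma}

\begin{proof}
The strict $(J,\vartheta)$-schedules form a finite-dimensional convex set on which $r$ is continuous. By Proposition~\ref{prop:perron}(1), it suffices to find such schedules with $r$ arbitrarily small.

Let $\varepsilon>0$ be small. Start with a gap $\pi-\varepsilon$ between the first two directions, and let the other gaps equal $\gamma=(\pi+\varepsilon)/(n-1)$. Let every move have length $\delta=\vartheta/J<\pi/(2n)$. Just before a move, the gap ahead of the moving direction is $\pi-\varepsilon$, $\gamma$ or $\gamma+\delta$. All three lie in $(\delta,\pi)$, so this is a strict schedule. By \eqref{eq:pq}, its matrix $B$ satisfies
\[
B_{11}\ge\Big(\frac{\sin(\varepsilon+\delta)}{\sin\varepsilon}\Big)^J .
\]
The Perron root is at least $B_{11}$, so $r\to0$ as $\varepsilon\to0$.
\end{proof}

\begin{lemma}[One spare state]\label{lem:spare}
Let $P$ be a convex polygon with $N\le n-1$ vertices and with $0$ in its interior, and let $\theta\notin2\pi\mathbb Z$. There is a $(J,\vartheta)$-schedule $x$ with $\vartheta\equiv\theta\pmod{2\pi}$ such that the points $y_k\in\partial P$ with arguments $x_k$ satisfy
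\[
y_{k+n}\in[y_k,y_{k+1}]\qquad(1\le k\le nJ).
\]
\end{lemma}

\begin{proof}
Place $n$ labelled tokens in counterclockwise order on the vertices of $P$, with every vertex occupied. A move takes token $j$ to a point of $\partial P$ on the segment joining it to token $j+1$. We must turn the direction of every token by $\theta$ modulo $2\pi$, keeping all angular gaps below $\pi$. Three operations are available.

\emph{Sliding.} All tokens at an occupied point $s$ can be moved to any point of $[s,s']\cap\partial P$, where $s'$ is the next occupied point. The foremost token moves first and the others follow.

\emph{Rearranging.} If fewer than $n$ points are occupied, then every counterclockwise placement of the tokens with the same occupied set can be reached. Indeed, a point with several tokens can pass its foremost token to the next occupied point. Such passes produce any positive multiplicities with sum $n$. A relay of passes once around the polygon restores the multiplicities and shifts all labels by one.

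\emph{Inserting.} If fewer than $n$ points are occupied, and $s,s'$ are consecutive occupied points on one side of $P$, then any point of $(s,s')$ can be added. We rearrange so that $s$ carries at least two tokens and move the foremost one.

Let $Y\subseteq\partial P$ consist of the $N$ points whose directions are those of the vertices, turned by $\theta$. Number the vertices $v_1,\dots,v_N$ counterclockwise, and let $m_j$ be the number of points of $Y$ on the half-open side $[v_j,v_{j+1})$. The numbers $m_j-1$ sum to zero. Starting the numbering just after a maximum of their partial sums, we may assume that $m_1+\dots+m_j\le j$ for all $j$. For $1\le j\le N$, the set
\[
Z_j=\{v_1\}\cup\Big(Y\cap\bigcup_{l\le j}[v_l,v_{l+1})\Big)\cup\{v_{j+1},\dots,v_N\}
\]
then has at most $N+1\le n$ points.

We reach $Z_1$ from the vertex set by at most one insertion. To pass from $Z_{j-1}$ to $Z_j$, slide $v_j$ to the first point of $Y$ on $[v_j,v_{j+1})$, or to $v_{j+1}$ if there is none. Then insert the remaining points of $Y$ on that side, which is possible because $|Z_j|\le n$. We arrive at $Z_N=Y\cup\{v_1\}$. If $v_1\notin Y$, slide $v_1$ to the next occupied point. Finally, rearrange the tokens on $Y$ so that each has its initial direction turned by $\theta$.

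At all times, each open arc between consecutive occupied points contains either no vertex or no point of $Y$. So all gaps stay below $\pi$. The final gaps between tokens equal the initial ones, so all tokens have advanced by the same angle $\vartheta\equiv\theta$, and $\vartheta>0$. Padding with idle moves gives the schedule.
\end{proof}

\begin{theorem}[Realizability]\label{thm:realize}
If $\lambda\in\mathcal R_n$ is nonreal, then $\lambda\in\sigma(\mathcal C_n)$, and $t\lambda\in\sigma(\mathcal C_n^+)$ for $0<t<1$.
\end{theorem}

\begin{proof}
Write $\lambda=\rho e^{i\theta}$. Suppose first that $\lambda\in\mathcal L_n$. Then $x_k=ku$ is a strict $(1,\theta)$-schedule. By \eqref{eq:geom}, the points $y_k=w^k$ satisfy $y_{k+n}=\lambda y_k\in T(y_k,y_{k+1})$. Proposition~\ref{prop:perron}(2), with $h_k=|w|^{-k}$ and $C=1$, gives $r(x)\ge\rho$. After adding idle turns, Lemma~\ref{lem:ray} gives $t\lambda\in\sigma(\mathcal C_n^+)$ for $0<t\le1$. The mirror image of $\mathcal L_n$ follows by conjugation.

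Now let $\lambda\in\Theta_{n-1}$. Lemma~\ref{lem:polygon} gives a polygon $P$ with at most $n-1$ vertices, with $0$ in its interior, and with $\lambda P\subseteq P$. Let $1/h(\phi)$ be the distance from $0$ to $\partial P$ in the direction $\phi$. The function $h$ is continuous, and $h(\phi+\theta)\le h(\phi)/\rho$.

Take the schedule $x$ of Lemma~\ref{lem:spare}, and add idle turns until $J>2n\vartheta/\pi$. Let $x'$ be a strict $(J,\vartheta)$-schedule. Then $x^\varepsilon=(1-\varepsilon)x+\varepsilon x'$ is strict for $0<\varepsilon\le1$. Let $p_k^\varepsilon,q_k^\varepsilon$ be its coefficients \eqref{eq:pq}. For $1\le k\le nJ$,
\[
\frac{p_k^\varepsilon h(x_k^\varepsilon)+q_k^\varepsilon h(x_{k+1}^\varepsilon)}{h(x_{k+n}^\varepsilon)}\longrightarrow1\qquad(\varepsilon\to0).
\]
If $x_k<x_{k+1}$, this follows from continuity and $y_{k+n}\in[y_k,y_{k+1}]$. If $x_k=x_{k+1}$, the three values of $h$ have the same limit and $p_k^\varepsilon+q_k^\varepsilon\to1$.

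Proposition~\ref{prop:perron}(2) now gives $\liminf_{\varepsilon\to0}r(x^\varepsilon)\ge\rho$. By Lemma~\ref{lem:ray}, each $t\lambda$ with $0<t<1$ is an eigenvalue of a product $E_{nJ}(\beta_{nJ})\cdots E_1(\beta_1)\in\mathcal C_n^+$, where $J$ does not depend on $t$. Letting $t\uparrow1$ and using the compactness of $[0,1]^{nJ}$, we obtain $\lambda\in\sigma(\mathcal C_n)$.
\end{proof}

\section{Conclusions and further research questions}

Propositions~\ref{prop:upper}, \ref{prop:arc} and~\ref{prop:outside} and Theorem~\ref{thm:realize} prove Theorem~\ref{thm:nonreal}. Together with Theorem~\ref{thm:real}, this proves Theorem~\ref{thm:main} and the first inclusion of Theorem~\ref{thm:cont}. The second inclusion follows from $\mathcal C_n^+\subseteq\mathcal E_n$.

For the last inclusion, note that $X(1)$ depends continuously on $Q\in L^1$, so it is a limit of products of exponentials of constant rate matrices. A rate matrix is a sum of rate matrices with at most one nonzero row, and the exponentials of these are row updates. By the Lie product formula, $\mathcal E_n$ lies in the closure of $\mathcal U_n$. Since $\mathcal R_n$ is closed, $\sigma(\mathcal E_n)\subseteq\mathcal R_n$. Finally, $\det X(1)=\exp\int_0^1\operatorname{tr}Q(t)\,dt\ne0$. This completes the proof of Theorem~\ref{thm:cont}.

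In particular, a Floquet multiplier of an $n$-state chain with $|\Arg\lambda|\ge2\pi/(n-1)$ is always an eigenvalue of a stochastic matrix of order $n-1$. However large its rates, a periodically driven chain on $n\ge3$ states cannot have multipliers arbitrarily close to a primitive $n$th root of unity. A driven directed cycle on $n+1$ states can.

Theorem~\ref{thm:main} is exact, but Theorem~\ref{thm:cont} leaves a boundary question open. We have not decided, in general, whether the outermost points of $\Theta_{n-1}$ with $|\Arg\lambda|\ge2\pi/(n-1)$ are multipliers of chains with integrable rates. Our construction reaches them only as limits. It would also be interesting to find the region when the number of factors, or the total integrated rate, is bounded in advance.

\begin{thebibliography}{99}

\bibitem{DD} N. Dmitriev and E. Dynkin. On characteristic roots of stochastic matrices. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 10:167--184, 1946.

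\bibitem{Fry} H. Frydman. The embedding problem for Markov chains with three states. \emph{Math. Proc. Cambridge Philos. Soc.}, 87:285--294, 1980.

\bibitem{Goo} G. S. Goodman. An intrinsic time for non-stationary finite Markov chains. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 16:165--180, 1970.

\bibitem{Ito} H. Ito. A new statement about the theorem determining the region of eigenvalues of stochastic matrices. \emph{Linear Algebra Appl.}, 267:241--246, 1997.

\bibitem{Joh} S. Johansen. The bang-bang problem for stochastic matrices. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 26:191--195, 1973.

\bibitem{JR} S. Johansen and F. L. Ramsey. A bang-bang representation for $3\times3$ embeddable stochastic matrices. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 47:107--118, 1979.

\bibitem{Kar} F. I. Karpelevich. On the characteristic roots of matrices with nonnegative elements. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 15:361--383, 1951.

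\bibitem{KLS} S. Kirkland, T. Laffey, and H. \v{S}migoc. The Karpelevi\v{c} region revisited. \emph{J. Math. Anal. Appl.}, 490:124332, 2020.

\bibitem{RT} A. C. M. Ran and Z. E. Teng. The nonnegative inverse eigenvalue problem with prescribed zero patterns in dimension three. \emph{Electron. J. Linear Algebra}, 40, 2024.

\bibitem{Run} J. Th. Runnenburg. On Elfving's problem of imbedding a time-discrete Markov chain in a time-continuous one for finitely many states I. \emph{Proc. Kon. Nederl. Akad. Wetensch. Ser. A}, 65:536--541, 1962.

\bibitem{VVAG} B. Vagenende, B. Verbeken, A. Algaba, and M.-A. Guerry. On the spectral region of $4$-cycle stochastic matrices. arXiv:2605.06743.

\bibitem{VGcycle} B. Verbeken and V. Ginis. On the spectral region of $n$-cycle stochastic matrices. arXiv:2606.10143.

\bibitem{VGpoly} B. Verbeken and V. Ginis. A proof of the Karpelevi\v{c} theorem via invariant polygons. arXiv:2609.26058.

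\bibitem{VGtorus} B. Verbeken and V. Ginis. A proof of the Karpelevi\v{c} theorem by cycles on a torus. arXiv:2612.43093.

\bibitem{WKO} D. H. Wolpert, A. Kolchinsky, and J. A. Owen. A space--time tradeoff for implementing a function with master equation dynamics. \emph{Nature Commun.}, 10:1727, 2019.

\end{thebibliography}

\end{document}
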